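# Short Proofs for Temporally-Biased Sampling Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hentschel, Haas, and Tian introduced two schemes, T-TBS and R-TBS, for sampling a data stream with inclusion probabilities that decay with age. We give a simpler proof of the main theorem for each. For T-TBS, a short counting argument replaces their Markov-chain drift analysis. It applies to every summable decay function and allows unbounded batch sizes. For R-TBS, we observe that downsampling and union are the same operation: shuffle a list, put one distinguished item at its front or back, and cut the list. This operation is analyzed without case distinctions, and the exact inclusion probabilities then follow from a telescoping product.

## 1 Introduction

A model that is periodically retrained on a data stream needs a sample that favors new items, retains some old ones, and stays small. Hentschel, Haas, and Tian [4] express the bias through a nonincreasing *decay function* $f$ with $f(0)=1$. They require the probability that an item of age $\alpha$ is in the sample to be proportional to $f(\alpha)$. They give two schemes with this property, and each scheme has a central theorem. We prove both theorems from first principles, for the algorithms as published.

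**T-TBS:** Targeted-size time-biased sampling treats items independently and aims at a sample size $n$. Its stability theorem [4, Theorem 3.2] says that each sample size recurs, that the expected gaps between recurrences are uniformly bounded, and that the time-averaged size tends to $n$. This theorem has the longest proof in [4]. That proof builds a Markov chain on age profiles, verifies two multi-step Lyapunov drift conditions, invokes criteria of Meyn and Tweedie [9], and ends with a uniform-integrability argument.

We instead compare the sample with one that has been running forever, and count visits backward in time. This needs no Markov-chain theory and no second moments. It also removes the theorem's extra hypotheses on the decay rate and the batch sizes, and it identifies a boundary case in which the original statement needs correction.

**R-TBS:** Reservoir-based time-biased sampling is the principal contribution of [4]. Its correctness theorem [4, Theorem 4.3] gives exact inclusion probabilities and a hard bound on the sample size, whatever the arrival rates. The proof rests on separate theorems about two subroutines [4, Theorems 4.1 and 4.2], each proved by computing probabilities branch by branch. We replace both by one lemma with a three-sentence proof. Branches appear only in a table confirming that our description agrees with the published pseudocode.

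**Organization:** Section 2 fixes notation. Sections 3 and 4 treat T-TBS and R-TBS. Section 5 discusses earlier work and the origin of the ideas used here, and Section 6 concludes. Appendix A contains the longer proofs, and Appendix B contains the comparison with the pseudocode.

## 2 Background

Disjoint finite batches $\mathcal B_1,\mathcal B_2,\ldots$ arrive at times $t_k=k\Delta$. Write $B_k=|\mathcal B_k|$, and let $S_k$ be the sample after batch $k$ has been processed. An item of $\mathcal B_i$ then has age $\alpha_{i,k}=t_k-t_i$. Set
$$f_j=f(j\Delta),\qquad F_k=\sum_{j=0}^k f_j,\qquad \operatorname{frac}(c)=c-\lfloor c\rfloor .$$
We take $f$ to be positive, since both algorithms divide by its values; see also Remark 2.

The only outside results we use are Markov's inequality and the strong law of large numbers for i.i.d. integrable random variables.

## 3 Targeted-Size TBS

### 3.1 The Algorithm

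Assume that $F_\infty<\infty$ and that the batch sizes are i.i.d. with finite mean $b\ge n/F_\infty$, where $n>0$ is the target size. Put $q=n/(bF_\infty)\in(0,1]$.

T-TBS starts with an empty sample. It accepts each arriving item with probability $q$, and it retains a sampled item from age $(j-1)\Delta$ to age $j\Delta$ with probability $f_j/f_{j-1}$. All coins are independent. (The implementation in [4] draws a binomial count and then a uniform subset of that size, which has the same distribution.) An item is therefore present at age $j\Delta$ with probability $qf_j$.

### 3.2 Sample-Size Properties

Let $C_k=|S_k|$, with $C_0=0$. Let $\beta$ be the smallest batch size that has positive probability, and set
$$h=\#\{j\ge0: qf_j=1\},\qquad m_0=\beta h .$$
Thus $m_0=0$ unless $q=1$ and batches are never empty.

**Theorem 3.1.** *Under the assumptions of Section 3.1:*

1. *For every $m\ge0$ there is a $k$ with $\Pr[C_k\ge m]>0$.*
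2. *For every integer $m\ge m_0$, with probability 1, $C_k=m$ for infinitely many $k$. Sizes below $m_0$ do not occur at any $k\ge h$.*
3. *(a) Fix an integer $m\ge m_0$. Let $T_0=0$, and let $T_1<T_2<\cdots$ be the indices $k\ge1$ with $C_k=m$. Then $\sup_{r\ge0}\mathrm E[T_{r+1}-T_r]<\infty$.*

   *(b) With probability 1, $\frac1k\sum_{i=0}^k C_i\to n$.*

The proof is in Appendix A. Its idea is to add fictitious batches at times $0,-\Delta,-2\Delta,\ldots$, which makes the sample size stationary. In a stationary sequence the expected gaps between visits are bounded by a disjointness argument. The fictitious items soon disappear, so they change the number of visits only slightly.

**Remark 1.** In [4], assertions 2 and 3 assume bounded batch sizes. Assertion 2 also assumes $\sum_j jf_j<\infty$, and assertion 3 assumes $\sup_i f_{i+k}/f_i\to0$ as $k\to\infty$. Theorem 3.1 needs none of these. In particular it covers the shifted quadratic decay used in the experiments of [4], which satisfies neither decay condition.

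**Remark 2.** The statement in [4] has $m\ge0$ in place of $m\ge m_0$, and its proof takes for granted that the sample can become empty. The restriction is necessary. For example, take $f_j=2^{-j}$, $B_k\equiv1$, and $n=2$. Then $q=1$, so the newest item is always present and size $0$ never recurs. Positivity of $f$ is also necessary when batch sizes are bounded, since otherwise the sample size is bounded.

## 4 Reservoir-Based TBS

In this section the batches are arbitrary and fixed, and $n$ is a positive integer.

### 4.1 Latent Samples

**Masses:** A *latent sample* of weight $C\ge0$ is a triple $L=(A,\pi,C)$. The set $A$ contains $\lfloor C\rfloor$ *full* items. The set $\pi$ contains one further *partial* item if $C$ is not an integer, and is empty otherwise. Give each full item *mass* $1$, the partial item mass $\operatorname{frac}(C)$, and all other items mass $0$. The masses sum to $C$.

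The routine $\mathrm{Getsample}(L)$ returns $A$, together with the partial item with probability $\operatorname{frac}(C)$. Its output has at most $\lceil C\rceil$ items. If $L$ is random, the inclusion probability of an item is its expected mass.

**Cutting a list:** To *cut* a list $x_1,\ldots,x_N$ at $c\in[0,N]$, give $x_j$ a mass equal to the length of $[j-1,j]\cap[0,c]$ and discard the items of mass $0$. The result is a latent sample of weight $c$.

> **Algorithm 1:** $\mathrm{Place}(z,p,A,c)$, for $z\notin A$, $\;0\le p\le1$, and $p\le c\le p+|A|$
>
> 1. Set $u=\min(1,c)$ and $v=\max(0,c-|A|)$.
> 2. Set $r=(p-v)/(u-v)$, or $r=1$ if $u=v$.
> 3. List $A$ in uniformly random order.
> 4. With probability $r$ put $z$ at the front of the list; otherwise put it at the back.
> 5. Return the list cut at $c$.

**Lemma 4.1.** *Algorithm 1 returns a latent sample of weight $c$ in which $z$ has expected mass $p$ and each item of $A$ has expected mass $(c-p)/|A|$.*

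*Proof.* The input conditions give $v\le p\le u$, so $r\in[0,1]$. The mass of $z$ is $u$ at the front and $v$ at the back, so its expectation is $ru+(1-r)v=p$. The total mass is always $c$, so the items of $A$ share the remaining expected mass $c-p$, equally by symmetry. ∎

**Downsampling and union:** Let $z$ be the partial item of $L=(A,\pi,C)$, and let $\varphi=\operatorname{frac}(C)$. If there is no partial item, let $z$ be a new dummy item of mass $\varphi=0$. Use the same notation, with subscripts, for latent samples $L_1$ and $L_2$ that have no item in common. For $\theta\in(0,1]$, define
$$\mathrm{Downsample}(L,\theta)=\mathrm{Place}(z,\ \theta\varphi,\ A,\ \theta C),\tag{1}$$
$$\mathrm{Union}(L_1,L_2)=\mathrm{Place}(z_1,\ \varphi_1,\ \{z_2\},\ \varphi_1+\varphi_2)\ \text{ with } A_1\cup A_2 \text{ added as full items}.\tag{2}$$
These have the same output distributions as Algorithms 5 and 6 of [4]; see Appendix B.

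**Corollary 4.2.** *Downsample multiplies the weight and every expected mass by $\theta$. Union adds the two weights and preserves every expected mass.*

*Proof.* Apply Lemma 4.1, noting that $c-p=\theta|A|$ in (1) and $c-p=\varphi_2$ in (2). A dummy has expected mass $0$, so it is discarded with probability 1. For random inputs, condition on the inputs first. ∎

### 4.2 The R-TBS Algorithm with Exponential Decay

Let $f(\alpha)=e^{-\lambda\alpha}$ with $\lambda\ge0$, and put $\theta_k=e^{-\lambda(t_k-t_{k-1})}$. The following is Algorithm 7 of [4].

> **Algorithm 2:** R-TBS. Start with $W_0=0$, $\rho_0=1$, and $L_0$ empty. For $k=1,2,\ldots$:
>
> 1. Set $W_k=\theta_kW_{k-1}+B_k$ and $\rho_k=\min(1,n/W_k)$, with $\rho_k=1$ if $W_k=0$.
> 2. Set $L'=\mathrm{Downsample}(L_{k-1},\ \theta_k\rho_k/\rho_{k-1})$.
> 3. Set $L''=\mathrm{Downsample}((\mathcal B_k,\emptyset,B_k),\ \rho_k)$.
> 4. Set $L_k=\mathrm{Union}(L'',L')$ and output $S_k=\mathrm{Getsample}(L_k)$.

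Thus $W_k=\sum_{i\le k}B_if(\alpha_{i,k})$ is the total decayed weight of the stream. Following [4], we now write $C_k$ for the weight of $L_k$.

**Theorem 4.3.** *Algorithm 2 has the following properties.*

1. *$\Pr[x\in S_k]=\rho_kf(\alpha_{i,k})$ for all $i\le k$ and $x\in\mathcal B_i$.*
2. *$C_k=\rho_kW_k=\min(W_k,n)$ for all $k$. In particular, $|S_k|\le n$.*
3. *$\rho_kf(\alpha_{i,k})\le\rho_{k-1}f(\alpha_{i,k-1})$ for all $i<k$.*

The proof, given in Appendix A, multiplies together the downsampling factors applied to an item.

### 4.3 The General R-TBS Algorithm

The same calculation applies to the version for general $f$ [4, Algorithm 8]. That version keeps a separate latent sample for each recent batch. Batch $i$ is downsampled by $\rho_i$ on arrival and by
$$\frac{\rho_kf(\alpha_{i,k})}{\rho_{k-1}f(\alpha_{i,k-1})}$$
at each later step $k$. Old batches are eventually merged into one latent sample, and from then on the ratio of $f$-values is replaced by $e^{-\lambda\Delta}$. The numbers $\rho_k$ are chosen so that no factor exceeds $1$. The output is drawn from the union of all these latent samples, downsampled by a factor $\kappa_k\le1$ to make its weight at most $n$.

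All factors and merging times are determined by the batch sizes. Corollary 4.2 therefore gives $|S_k|\le n$ and
$$\Pr[x\in S_k]=\kappa_k\rho_k\,f(\alpha_{i,j})\,e^{-\lambda(t_k-t_j)}\qquad(x\in\mathcal B_i),$$
where $j$ is the step at which batch $i$ was merged, or $j=k$ if it has not been merged. We do not revisit the separate analysis in [4] of how to choose the merging times.

## 5 Related Work

**Time-biased sampling:** The algorithms and the statements reproved here are due to Hentschel, Haas, and Tian [4]. Their earlier paper [3] treats exponential decay, including recurrence and the time-average limit for T-TBS with batch sizes of finite variance. Their later paper [5] uses latent samples for sampling with probability proportional to size. The proofs in [4] are the closest predecessors of ours that we know.

**Queues and recurrence:** T-TBS is a discrete-time infinite-server queue with batch arrivals, and our tools for it are classical. Constructing a stationary queue from an infinite past goes back to Loynes [7]; see also Baccelli and Brémaud [1]. Toyoizumi [12] uses this construction to prove finiteness of the stationary infinite-server queue with batch arrivals. Inequality (3) below is a form of Kac's return-time lemma [6], which we prove on the spot. The two-sided bound (4) is the usual sample-path argument for Little's law, as in Stidham [11]. Our contribution is to combine these ideas, in particular by transferring Kac's bound to every gap of the process started empty.

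**Unequal-probability sampling:** Union is the pivotal step of Deville and Tillé [2], also known from Srinivasan's dependent rounding [10]. Place is in the spirit of the splitting method of [2]. Laying items along a line is familiar from Madow's systematic sampling [8]. The use of symmetry and total mass to handle the full items already appears in the downsampling proof of [4]. What we add is the front-or-back rule, which produces every branch of both subroutines from one formula.

## 6 Conclusion

The stability of T-TBS follows from stationarity and the finite mean lifetime of an item, so summability is the only decay condition required. The correctness of R-TBS follows from one rounding step that fixes the total mass and the expected mass of each item. This step can also be implemented directly in place of the two original subroutines.

## Appendix A: Proofs

### Proof of Theorem 3.1

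*A stationary version.* Let $N_{i,j}$ be the number of items of $\mathcal B_i$ that are in $S_{i+j}$. The rows $(N_{i,j})_{j\ge0}$ are i.i.d. in $i$, and each row is nonincreasing in $j$. Given $B_i$, the entry $N_{i,j}$ is Binomial$(B_i,qf_j)$. Hence
$$\sum_{j\ge0}\mathrm E[N_{i,j}]=bqF_\infty=n .$$
Add independent rows with the same distribution for all $i\le0$, and write
$$C_k=\sum_{i=1}^kN_{i,k-i},\qquad C_k^*=\sum_{i\le k}N_{i,k-i},\qquad G_k=C_k^*-C_k=\sum_{i\le0}N_{i,k-i}.$$
Here $C_k^*$ is defined for all integers $k$, and the sequence $(C_k^*)$ is stationary with mean $n$. The sequence $(G_k)_{k\ge0}$ counts the surviving fictitious items. It is nonincreasing, it is independent of $(C_k)$, and $G_0=C_0^*$. Moreover,
$$\Pr[G_k>0]\le\mathrm E[G_k]=bq\sum_{j\ge k}f_j\to0 .$$

*Possible sizes.* When $k\ge h$, the last $h$ batches are entirely in the sample, so $C_k\ge m_0$.

Now fix $m\ge m_0$. We claim that $\Pr[C_0^*=m]>0$. The variables $Y_j=N_{-j,j}$, $j\ge0$, are independent and sum to $C_0^*$. For $j<h$, we have $Y_j=\beta$ with positive probability. For $j\ge h$ we have $0<qf_j<1$, so $Y_j$ takes each of the values $0$ and $1$ with positive probability. For large $J$ we have $\sum_{j\ge J}\mathrm E[Y_j]<1$, so with positive probability all $Y_j$ with $j\ge J$ vanish.

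It follows that, with positive probability, the first $h$ variables equal $\beta$, the next $m-m_0$ equal $1$, and all others equal $0$. This proves the claim.

*Counting visits.* Let $V_k$ be the number of $i\in\{1,\ldots,k\}$ with $C_i=m$, and define $V_k^*$ in the same way from $C^*$. For every $s\ge0$,
$$\sum_{k\ge0}\Pr[C_0^*=m,\ V_k^*=s]\le1.\tag{3}$$
Indeed, shift the $k$th event back by $k$ steps, which preserves its probability. The shifted event says that $-k$ is the $(s+1)$st visit of $C^*$ to $m$, counting backward from time $0$ inclusive. These events are disjoint for different $k$.

Since $\Pr[C_0^*=m]>0$ and $\Pr[G_\ell>0]\to0$, we can choose $\ell$ so that the event
$$H=\{G_0=m,\ G_\ell=0\}$$
has positive probability. This event is independent of $(C_k)$. On $H$ we have $C_0^*=m$ and $C_k^*=C_k$ for all $k\ge\ell$, so $|V_k^*-V_k|\le\ell$ for every $k$. Let $D_r=\#\{k\ge0:V_k=r\}$. By independence and (3),
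$$\Pr[H]\,\mathrm E[D_r]=\sum_{k\ge0}\Pr[H,\ V_k=r]\le\sum_{\substack{s\ge0\\ |s-r|\le\ell}}\ \sum_{k\ge0}\Pr[C_0^*=m,\ V_k^*=s]\le2\ell+1 .$$

With probability 1, every $D_r$ is therefore finite. Hence $V_k\to\infty$, which proves assertion 2 and so also assertion 1. Since $D_r=T_{r+1}-T_r$, the same inequality proves assertion 3(a), with the bound $(2\ell+1)/\Pr[H]$.

*Time averages.* The sum $C_0+\cdots+C_k$ is the sum of $N_{i,j}$ over $i\ge1$, $j\ge0$, $i+j\le k$. So for fixed $J$ and all $k>J$,
$$\sum_{i=1}^{k-J}\sum_{j=0}^{J}N_{i,j}\ \le\ \sum_{i=0}^kC_i\ \le\ \sum_{i=1}^k\sum_{j\ge0}N_{i,j}.\tag{4}$$
Divide by $k$. By the strong law of large numbers, with probability 1 the left side tends to $bqF_J$ and the right side tends to $bqF_\infty=n$. Letting $J\to\infty$ proves assertion 3(b). ∎

### Proof of Theorem 4.3

Since $W_k\ge\theta_kW_{k-1}$ and $\theta_k\le1$,
$$1/\rho_k=\max(1,W_k/n)\ \ge\ \theta_k\max(1,W_{k-1}/n)=\theta_k/\rho_{k-1}.$$
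Thus the factor $\theta_k\rho_k/\rho_{k-1}$ lies in $(0,1]$, and the algorithm is well defined. Because $f(\alpha_{i,k})=\theta_kf(\alpha_{i,k-1})$, this inequality also gives assertion 3.

By Corollary 4.2, the expected mass of $x\in\mathcal B_i$ in $L_k$ is the product of the factors applied to it:
$$\Pr[x\in S_k]=\rho_i\prod_{j=i+1}^k\frac{\theta_j\rho_j}{\rho_{j-1}}=\rho_kf(\alpha_{i,k}).$$
This is assertion 1.

The weight $C_k$ is nonrandom, again by Corollary 4.2, so it equals the sum of all the expected masses. That sum is $\rho_kW_k=\min(W_k,n)$. Finally, $|S_k|\le\lceil C_k\rceil\le n$, which completes assertion 2. ∎

## Appendix B: Agreement with the Published Subroutines

This appendix only checks that (1) and (2) describe the routines of [4]. Let $a$ be the size of the set passed to Place. For Downsample, $(p,c,a)=(\theta\varphi,\theta C,\lfloor C\rfloor)$. For Union, $(p,c,a)=(\varphi_1,\varphi_1+\varphi_2,1)$. If $c=0$ there is no choice to make, and if $\theta=1$ then (1) leaves $L$ unchanged, as required.

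In all other cases, Algorithms 5 and 6 of [4] toss one coin to choose between the two outcomes in the table. Items of $A$ are chosen uniformly without replacement, and the partial item is dropped when $c$ is an integer. Union keeps $A_1\cup A_2$ full. All other items not mentioned are discarded.

| Branch | First outcome | Second outcome | Published probability |
|---|---|---|---|
| Downsample, $\lfloor c\rfloor=0$ | $z$ partial | one item of $A$ partial | first: $\varphi/C$ |
| Downsample, $0<\lfloor c\rfloor<a$ | $z$ and $\lfloor c\rfloor-1$ items of $A$ full, another item of $A$ partial | $\lfloor c\rfloor$ items of $A$ full, another item of $A$ partial | first: $\theta\varphi$ |
| Downsample, $0<\lfloor c\rfloor=a$ | one item of $A$ partial, $z$ and the rest full | $A$ full, $z$ partial | second: $\frac{1-\theta\varphi}{1-\operatorname{frac}(c)}$ |
| Union, $c<1$ | $z_1$ partial | $z_2$ partial | first: $\varphi_1/c$ |
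| Union, $c=1$ | $z_1$ full | $z_2$ full | first: $\varphi_1$ |
| Union, $c>1$ | $z_1$ full, $z_2$ partial | $z_2$ full, $z_1$ partial | second: $\frac{1-\varphi_1}{2-c}$ |

In each row, the first outcome is the cut with the distinguished item in front, and the second is the cut with that item at the back. For the three branches of either routine, in order, step 2 of Algorithm 1 reads
$$r=\frac pc,\qquad r=p,\qquad 1-r=\frac{1-p}{1-(c-a)}.$$
These are the published probabilities.

## References

[1] F. Baccelli and P. Brémaud. *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[2] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85 (1998), 89–101.

[3] B. Hentschel, P. J. Haas, and Y. Tian. Temporally-biased sampling for online model management. *EDBT*, 2018. arXiv:1801.09709.

[4] B. Hentschel, P. J. Haas, and Y. Tian. Temporally-biased sampling schemes for online model management. arXiv:1906.05677, 2019.

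[5] B. Hentschel, P. J. Haas, and Y. Tian. Exact PPS sampling with bounded sample size. *Information Processing Letters*, 2023.

[6] M. Kac. On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.* 53 (1947), 1002–1010.

[7] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58 (1962), 497–520.

[8] W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20 (1949), 333–354.

[9] S. P. Meyn and R. L. Tweedie. State-dependent criteria for convergence of Markov chains. *Ann. Appl. Probab.* 4 (1994), 149–168.

[10] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

[11] S. Stidham. A last word on $L=\lambda W$. *Operations Research* 22 (1974), 417–421.

[12] H. Toyoizumi. The battle of infinity: Explosive demand surge vs gigantic service providers. arXiv:2008.13360, 2020.
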